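\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{A note on divergence of the Wald statistic when FRALD-T holds at every null point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For polynomial restrictions and an asymptotically normal estimator, the FRALD-T condition of Dufour, Renault and Zinde-Walsh gives the Wald statistic a limit distribution at a fixed null point. We show that the condition can hold at every null point while the statistic diverges along a convergent sequence of null points, at rate $T^{\gamma}$ for any prescribed rational $\gamma>0$. For degrees $d_i$ with a given sum $D=\sum(d_i-1)\geq3$, and any number of parameters, the supremum of the attainable exponents lies between $D-3$ and $D-2$. Without FRALD-T the exponent is at most $D-1$.
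\end{abstract}

\section{The set-up and an example}

Let $g=(g_1,\dots,g_q)'$ be a vector of real polynomials in $\theta\in\R^p$, $q\leq p$, with degrees $d_1,\dots,d_q$ and Jacobian matrix $G=\partial g/\partial\theta'$. Write
\[
D=\sum_{i=1}^q(d_i-1),\qquad \N=\{\theta:g(\theta)=0\}.
\]
We take $\N$ to be non-empty and test $H_0:\theta\in\N$ with
\[
W_T=T\,g(\hat\theta_T)'\bigl[G(\hat\theta_T)\hat V_TG(\hat\theta_T)'\bigr]^{-1}g(\hat\theta_T),
\]
where $\hat V_T$ is symmetric, and $W_T=0$ if the inverse does not exist. The size of a test is a supremum over null points at a given $T$, so we allow the true value to depend on $T$.

\head{Assumption 1.} \textit{Along every convergent sequence of true values $\bar\theta_T\to\bar\theta$,}
\[
\sqrt T(\hat\theta_T-\bar\theta_T)\to_dY\sim N(0,V),\qquad \hat V_T\to_pV,
\]
\textit{where $V=V(\bar\theta)$ is positive definite.}

\head{Assumption 2.} \textit{$G(\theta)$ has rank $q$ at some $\theta$, and hence almost everywhere.}

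\medskip
Both assumptions are maintained throughout. The first is satisfied by the sample mean and covariance of independent $N(\theta,V)$ observations.

Let $\omega(\theta)$ be the vector of $q\times q$ minors of $G$, and let $\xi(\theta)$ be the vector of those $q\times q$ minors of $[g,G]$ that contain the column $g$. The Cauchy--Binet formula gives $\det(GG')=|\omega|^2$ and $\det(GG'+gg')=|\omega|^2+|\xi|^2$. Hence, where $\omega\neq0$,
\begin{equation}
g'(GG')^{-1}g=\frac{|\xi|^2}{|\omega|^2}=\min\{|v|^2:Gv=g\}.\label{ratio}
\end{equation}

\head{Example 1. Divergence at rate $T^{1/3}$.}

\textit{Let $\theta=(x,y,z)'$, $\hat V_T=V=I_3$, and}
\[
g=(xz-y^2,\;x^2-yz^2)'.
\]
\textit{Then}
\begin{align*}
\omega&=(4xy-z^3,\;-2x^2-2yz^2,\;4y^2z+xz^2),\\
\xi&=(x^2z-2xy^2+yz^3,\;2x^2y-xz^3-y^2z^2,\;2y^3z-xyz^2-x^3).
\end{align*}
\textit{The points $\bar\theta_T=(0,0,T^{-1/3})'$ satisfy $H_0$. Along them, jointly,}
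\[
T\omega(\hat\theta_T)\to_d(4Y_1Y_2-1,-2Y_1^2,0),\qquad T^{4/3}\xi(\hat\theta_T)\to_d(Y_1^2,0,0),
\]
\textit{so that}
\[
T^{-1/3}W_T\to_d\frac{Y_1^4}{(4Y_1Y_2-1)^2+4Y_1^4}.
\]

We shall see that this statistic has a limit distribution at every fixed null point. The purpose of the note is to find how fast divergence of this kind can be.

\section{FRALD-T and the worst-case critical value}

The order of a non-zero polynomial, or vector of polynomials, at $\bar\theta$ is the lowest degree in its expansion in $\theta-\bar\theta$. For $\bar\theta\in\N$ let $\bar g_i$ be the homogeneous part of lowest degree in the expansion of $g_i$, and let $\bar G$ be the Jacobian matrix of $\bar g$. The following definition is from Dufour, Renault and Zinde-Walsh (2019).

\head{Definition (FRALD, FRALD-T).} \textit{FRALD (full rank at lowest degrees) holds at $\bar\theta$ if $\bar G$ has rank $q$ almost everywhere. FRALD-T holds at $\bar\theta$ if FRALD holds there for $Sg$, for some constant non-singular matrix $S$.}

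\medskip
We say that FRALD-T holds \emph{everywhere} if it holds at each point of $\N$. A convenient sufficient condition for FRALD is \emph{triangularity}: there is a list of $q$ coordinates such that $\bar g_i$ involves the $i$-th of them and none of the later ones.

If FRALD holds at a fixed true value, scaling the rows of $g$ and $G$ gives
\begin{equation}
W_T\to_d\bar g(Y)'\bigl[\bar G(Y)V\bar G(Y)'\bigr]^{-1}\bar g(Y).\label{limit}
\end{equation}
This is Theorem 4.1(a) of Dufour et al.\ (2013); see also Dufour et al.\ (2025). It extends to FRALD-T because $W_T$ is the same for $g$ and $Sg$. Passing to $Sg$ multiplies $\omega$ and $\xi$ by $\det S$. Thus, if $Sg$ satisfies FRALD and its components have orders $o_1,\dots,o_q$,
\begin{equation}
\ord\omega=\sum_i(o_i-1),\qquad \ord\xi\geq\ord\omega+1.\label{orders}
\end{equation}

Dufour et al.\ (2019) trace divergence at a fixed point to the failure of FRALD-T, and state that such a failure makes $W_T$ grow at least like $T$. We do not use that statement. (It needs a further hypothesis: $(x^2,xy,y^2+z^3)'$ violates FRALD-T at the origin, yet $G^{-1}g=(x/2,y/2,z/3)'$.) Our question is what remains once all failures of FRALD-T have been excluded.

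\head{Example 2 (Example 1 continued). FRALD holds everywhere.}

\textit{The null set is the union of the $z$-axis and the curve $(t^5,t^4,t^3)$. The minor $4xy-z^3$ equals $-z^3$ on the axis and $3t^9$ on the curve. So $G$ has full rank at every null point other than the origin, and the limit at these points is $\chi^2_2$. At the origin $\bar g=(xz-y^2,x^2)'$ and FRALD holds.}

\medskip
For a non-empty compact set $K\subset\N$ and a level $\alpha\in(0,1)$, the smallest critical value that is valid on $K$ is
\[
c_T(\alpha,K)=\inf\Bigl\{c:\sup_{\bar\theta\in K}P_{\bar\theta}(W_T>c)\leq\alpha\Bigr\}.
\]
We always take $K$ to be semialgebraic, for instance the intersection of $\N$ with a closed ball.

Studying size through drifting sequences is standard; see Andrews, Cheng and Guggenberger (2020). Dufour (1997) showed that Wald tests can have size one near a failure of identification, whereas here $\theta$ is well identified. The closest work on drifting sequences near a singularity that we know is Bei and Navjeevan (2026). They treat a scalar function in neighbourhoods that shrink at the estimation rate, and report simulations in which the bound of Dufour et al.\ (2025) does not give valid confidence intervals. Under FRALD-T, divergence requires both several restrictions and a slower drift, as the next section shows.

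\section{Divergence of the Wald statistic where FRALD-T holds everywhere}

Proofs are collected in Section 4. We write $a\lesssim b$ if $a\leq Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. We write $X_T\asymp_pa_T$ if for each $\varepsilon>0$ there is a $C$ with $\liminf P(a_T/C\leq|X_T|\leq Ca_T)\geq1-\varepsilon$.

For a vector $P$ of polynomials, let $\|P\|_{\theta,\tau}$ be the Euclidean norm of the coefficients of $y\mapsto P(\theta+\tau y)$. Up to constants this is the norm used by H\"ormander (1983, Chapter 10) to compare differential operators. Put
\[
\rho(\theta,\tau)=\frac{\|\xi\|_{\theta,\tau}}{\tau\|\omega\|_{\theta,\tau}},\qquad\tau>0.
\]
Dufour et al.\ (2013, Section 4) note that $W_T$ is a ratio of polynomials. The first proposition applies that observation to sequences.

\head{Proposition 1.} \textit{(a) The function $\rho$ is bounded away from zero. Along every bounded sequence of true values, $W_T\asymp_p\rho(\bar\theta_T,T^{-1/2})^2$.}

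\textit{(b) For each $K$ there is a rational number $\gamma_K\geq0$, depending only on $g$ and $K$, such that $\max_K\rho(\cdot,\tau)\asymp\tau^{-\gamma_K}$ as $\tau\to0$. For every $\alpha\in(0,1)$,}
\[
c_T(\alpha,K)\asymp T^{\gamma_K}\qquad\text{\textit{as} }T\to\infty.
\]

We call $\gamma(g)=\sup_K\gamma_K$ the \emph{divergence exponent} of $g$. If FRALD-T holds at $\bar\theta$ and $\bar\theta_T=\bar\theta+O(T^{-1/2})$, then (\ref{orders}) and part (a) give $W_T=O_p(1)$. So the usual local sequences cannot reveal a positive exponent. The next proposition gives the upper bounds against which our constructions are measured.

\head{Proposition 2.} \textit{(a) For any $g$, $\gamma(g)\leq\max(D-1,0)$. If $q=1$, then $\gamma(g)=0$.}

\textit{(b) If FRALD-T holds everywhere, then $\gamma(g)\leq\max(D-2,0)$.}

\textit{(c) If FRALD-T holds everywhere and at most one $d_i$ exceeds $1$, then $\gamma_K<1$ for every $K$.}

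\medskip
Example 1 has $q=2$ and $D=3$, and by (a) and (b) neither number can be reduced. The threshold $1$ in (c) matters for power. Under a fixed alternative $W_T/T$ is bounded away from zero in probability, so the test with critical value $c_T(\alpha,K)$ is consistent when $\gamma_K<1$. With two nonlinear restrictions consistency can be lost, even if $G$ loses rank at just one point of the whole parameter space.

\head{Proposition 3.} \textit{For every rational $\gamma>0$ there are two polynomial restrictions on $\theta=(x,y,z)'$ with the following properties.}

\textit{(a) $\N$ is the line $x=y=0$. The matrix $G$ has full rank on $\R^3\setminus\{0\}$, and FRALD holds at $0$.}

\textit{(b) Whatever $V$ is, $W_T\to_d\chi_2^2$ at each fixed null point other than $0$. At $0$, $W_T\to_d\chi_2^2/(2m+1)^2$ for a positive integer $m$.}

\textit{(c) For $K=\{(0,0,z)':|z|\leq1\}$ we have $\gamma_K=\gamma$.}

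\head{Corollary to Proposition 3.} \textit{For these restrictions the level-$\alpha$ test based on $\chi^2_2$ has limiting rejection probability at most $\alpha$ at every fixed null point, but its size on $K$ tends to one. If $\gamma>1$, then any non-random critical values $c_T$ with}
\[
\limsup_{T\to\infty}\ \sup_{\bar\theta\in K}P_{\bar\theta}(W_T>c_T)<1
\]
\textit{give power tending to zero at every fixed alternative.}

\medskip
The hypothesis $x=y=0$ is of course easy to test. The failure comes from its formulation, and none of the pointwise limits gives any warning of it.

We can also describe all the ways in which the rate may depend on the speed of drift along a null line. Let $\mathcal F$ be the set of continuous functions $\varphi:[0,1]\to[0,\infty)$ that vanish at $0$ and $1$ and consist of finitely many affine pieces, each with integer slope and intercept.

\head{Proposition 4.} \textit{(a) Suppose that $\N$ contains the last coordinate axis and FRALD-T holds at each point of that axis. Then there is a $\varphi\in\mathcal F$ such that, for every $s\in(0,1]$,}
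\[
W_T\asymp_pT^{\varphi(s)}\quad\text{\textit{along}}\quad\bar\theta_T=(0,\dots,0,T^{-s/2})'.
\]

\textit{(b) Every $\varphi\in\mathcal F$ arises in this way from restrictions with $p=q=3$ for which $\N$ is exactly the axis and FRALD-T holds everywhere.}

\medskip
In Example 1, formula (\ref{profile}) below gives $\varphi(s)=\max\{0,\min(2s-1,1-s)\}$, with maximum $1/3$ at $s=2/3$.

The constructions above may use large degrees, so FRALD-T might still be expected to restrain divergence when the degrees are given. The main result shows that it hardly does. Among systems for which FRALD-T holds everywhere, with $p$ arbitrary, let $\Gamma(D)$ be the supremum of $\gamma(g)$ over those with $\sum(d_i-1)=D$. Let $\Gamma(q,d)$ be the supremum over those with $q$ restrictions of degree at most $d$.

\head{Theorem.} \textit{(a) $\Gamma(D)=0$ for $D\leq2$, $\Gamma(3)=1$, and}
\[
D-3\leq\Gamma(D)\leq D-2\qquad\text{\textit{for} }D\geq4.
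\]
\textit{This lower bound holds already for the supremum over systems of three restrictions of degrees $1$, $2$ and $D$.}

\textit{(b) If $d\geq2$ and $q\geq\lceil\log_dq\rceil+5$, then}
\[
\bigl(q-\lceil\log_dq\rceil-5\bigr)(d-1)-1\leq\Gamma(q,d)\leq q(d-1)-2.
\]

Comparison with Proposition 2(a) shows that imposing FRALD-T at every null point lowers the worst exponent for given $D$ by at most two. By (b), even $q$ restrictions of degree at most two can require critical values of order $T^{q-O(\log q)}$, although the statistic converges at each null point. For $D\geq4$ we do not determine where $\Gamma(D)$ lies within its interval of length one.

\section{Proofs}

In statements about $\hat\theta_T$ we put $\tau=T^{-1/2}$, and we omit the subscripts of $\|\cdot\|_{\theta,\tau}$ when they are clear. For a vector $P$ and a scalar $Q$ of polynomials,
\begin{equation}
\begin{gathered}
\|P\|\asymp\sup_{|y|\leq1}|P(\theta+\tau y)|,\qquad\|QP\|\asymp\|Q\|\,\|P\|,\\
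\tau\|\nabla Q\|\asymp\|Q-Q(\theta)\|\leq\|Q\|,
\end{gathered}\label{norms}
\end{equation}
with constants that depend only on degrees and dimensions. The first and third relations follow from equivalence of norms in finite dimension. The second follows from compactness of unit spheres, since a product of non-zero polynomials is non-zero.

\head{Proof of Proposition 1.}

(a) The entries of $\xi$ are the coefficients of the differential form
\[
\sum_i(-1)^{i-1}g_i\,dg_1\wedge\dots\wedge dg_{i-1}\wedge dg_{i+1}\wedge\dots\wedge dg_q.
\]
Its exterior derivative is $q\,dg_1\wedge\dots\wedge dg_q$, with coefficients $q\omega$. Thus each entry of $\omega$ is a linear combination of first derivatives of entries of $\xi$. By (\ref{norms}), $\tau\|\omega\|\lesssim\|\xi\|$, so $\rho$ is bounded away from zero.

For any $P\neq0$ and any bounded sequence $\bar\theta_T$,
\begin{equation}
P(\hat\theta_T)\asymp_p\|P\|_{\bar\theta_T,\tau}.\label{size}
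\end{equation}
Indeed, every subsequence has a further subsequence along which $\bar\theta_T$ converges and the polynomials $P(\bar\theta_T+\tau y)/\|P\|_{\bar\theta_T,\tau}$ converge to some $P_0(y)\neq0$. Assumption 1 applies to subsequences, since the missing terms can be set equal to the limit. Along this subsequence $|P(\hat\theta_T)|/\|P\|\to_d|P_0(Y)|$, which is almost surely positive and finite. This proves (\ref{size}).

With probability tending to one, $\omega(\hat\theta_T)\neq0$ and $\hat V_T$ is positive definite. By (\ref{ratio}), $W_T$ is then $T|\xi(\hat\theta_T)|^2/|\omega(\hat\theta_T)|^2$ times a factor lying between the extreme eigenvalues of $\hat V_T^{-1}$. These eigenvalues are $\asymp_p1$ by the same subsequence argument. Now apply (\ref{size}) to $\xi$ and $\omega$.

(b) The function $\rho$ is continuous and semialgebraic. By the Tarski--Seidenberg theorem, $\tau\mapsto\max_K\rho(\cdot,\tau)$ is semialgebraic. A positive semialgebraic function of $\tau$ has a Puiseux expansion at $0^+$, so it is asymptotic to $c\tau^{-\gamma}$ with $c>0$ and $\gamma$ rational (see Bochnak, Coste and Roy, 1998). This defines $\gamma_K$, and $\gamma_K\geq0$ by (a).

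Suppose that $\limsup c_T(\alpha,K)/T^{\gamma_K}=\infty$. Then there are $T_j\uparrow\infty$ and $\bar\theta_{T_j}\in K$ with $P(W_{T_j}>jT_j^{\gamma_K})>\alpha$, which contradicts (a). Conversely, along maximizers of $\rho(\cdot,T^{-1/2})$ on $K$ we have $W_T\asymp_pT^{\gamma_K}$. Hence $\liminf P(W_T>cT^{\gamma_K})>\alpha$ for some $c>0$, and $c_T(\alpha,K)\geq cT^{\gamma_K}$ for large $T$. $\blacksquare$

\head{Proof of Proposition 2.}

(a) Let $\bar\theta\in K$ and $h=\theta-\bar\theta$. Then $g(\theta)=G(\theta)h+R(h)$, where $R$ has no terms of degree below two and has coefficients bounded over $K$. Substitute this in the first column of $[g,G]$. The term $Gh$ contributes to $\xi$ a sum of products of an entry of $h$ and an entry of $\omega$, up to sign. Therefore
\[
\|\xi\|\lesssim\tau\|\omega\|+\tau^2\qquad(\bar\theta\in K,\ \tau\leq1).
\]
If $\ord\omega\leq\delta$ throughout $K$, the derivatives of $\omega$ of order at most $\delta$ have no common zero on $K$. By compactness $\|\omega\|\gtrsim\tau^\delta$, and so
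\begin{equation}
\max_K\rho(\cdot,\tau)\lesssim1+\tau^{1-\delta}\qquad(\tau\leq1).\label{delta}
\end{equation}
As $\omega\neq0$ has degree at most $D$, we may always take $\delta=D$. If $q=1$, then $\xi=g$, $\omega=\nabla g$ and $g(\bar\theta)=0$, so $\rho\asymp1$ on $\N$ by (\ref{norms}).

(b) Call a null point a \emph{vertex} if $\ord\omega=D$ there. If there is no vertex, use (\ref{delta}) with $\delta=D-1$. Otherwise let $L$ be the $q$-dimensional linear span of $g_1,\dots,g_q$.

We claim that $L$ has a basis of polynomials that are homogeneous about any given vertex, of degrees $d_1,\dots,d_q$. Number the restrictions so that $d_1\leq\dots\leq d_q$. Let $f_1,\dots,f_q$ be a basis of $L$ that satisfies FRALD at the vertex, with orders $o_1\leq\dots\leq o_q$. The spans of $g_1,\dots,g_i$ and of $f_i,\dots,f_q$ have a non-zero element in common, so $o_i\leq d_i$. By (\ref{orders}), $\sum o_i=\sum d_i$, and hence $o_i=d_i$ for all $i$. For each $m$ the space
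\[
\operatorname{span}\{g_i:d_i\leq m\}\cap\operatorname{span}\{f_i:o_i\geq m\}
\]
has dimension at least $\#\{i:d_i=m\}$, and its elements are homogeneous of degree $m$ about the vertex. This proves the claim.

Move one vertex to the origin. Then $\N$ is a cone, and $\omega$ and $\xi$ are homogeneous of degrees $D$ and $D+1$. Consequently
\begin{equation}
\rho(c\theta,c\tau)=\rho(\theta,\tau)\qquad(c>0).\label{scale}
\end{equation}
Let $\Lambda$ be the linear space of vectors $a$ such that $L$ is invariant under translation by every multiple of $a$. For $a\in\Lambda$ we have $g(\theta+a)=Sg(\theta)$ with $S$ non-singular, so $\N$ and $\rho$ are invariant under translation by $a$.

Every vertex $\theta^\circ$ belongs to $\Lambda$. Indeed, by the claim $L$ is invariant under the substitutions $\theta\mapsto c\theta$ and $\theta\mapsto\theta^\circ+(\theta-\theta^\circ)/c$. Their composition is translation by $(1-1/c)\theta^\circ$, and these translations generate all multiples of $\theta^\circ$. Hence the compact set $\N\cap\Lambda^\perp\cap\{|\theta|=1\}$ contains no vertex. If it is non-empty, (\ref{delta}) holds on it with $\delta=D-1$.

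It remains to bound $\rho(\theta,\tau)$ for $\theta$ in a bounded subset of $\N\cap\Lambda^\perp$. If $|\theta|\leq\tau$, then by (\ref{scale}) it equals $\rho(\theta/\tau,1)$, which is bounded by continuity. If $|\theta|>\tau$, then
\[
\rho(\theta,\tau)=\rho(\theta/|\theta|,\tau/|\theta|)\lesssim(|\theta|/\tau)^{\max(D-2,0)}.
\]
This proves (b).

(c) An invertible affine change of parameter preserves Assumption 1, FRALD-T and $W_T$, and hence the exponents. So we may write $\theta=(x,w)$, $x\in\R^{q-1}$, and $g=(x,f)$ with $f=\sum_bx^bc_b(w)$, where $b$ is a multi-index. Apart from signs and zero entries, $\omega=\nabla_wf$, and $\xi$ consists of the products $x_i\,\partial f/\partial w_j$ and of
\[
f-x'\nabla_xf=\sum_b(1-|b|)x^bc_b(w).
\]
At null points $x=0$, so there
\[
\|\omega\|\asymp\sum_b\tau^{|b|}\|\nabla c_b\|,\qquad\|\xi\|\lesssim\tau\|\omega\|+\sum_{|b|\neq1}\tau^{|b|}\|c_b\|.
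\]

Fix $(0,w^\circ)\in K$ and $\varepsilon>0$, and let $\delta$ be the order of $\omega$ at this point. Consider $b$ with $|b|\neq1$. If $c_b(w^\circ)\neq0$, then $|b|\geq\ord\xi\geq\delta+1$ by (\ref{orders}). Since $\|\omega\|\gtrsim\tau^\delta$ nearby, $\tau^{|b|}\|c_b\|\lesssim\tau\|\omega\|$ nearby.

If $c_b(w^\circ)=0$, we use the gradient inequality of \L ojasiewicz (1963): a real analytic function $c$ that vanishes at $w^\circ$ satisfies $|c|^\kappa\leq C|\nabla c|$ near $w^\circ$, for some $\kappa\in(0,1)$ and $C$. It gives $|c_b|\leq\varepsilon|\nabla c_b|$ on a smaller neighbourhood. By (\ref{norms}), $\|c_b\|\lesssim\varepsilon\|\nabla c_b\|$ near $w^\circ$ for small $\tau$.

Together the two cases give $\tau\rho\leq C_0\varepsilon+C\tau$ at null points near $(0,w^\circ)$ for small $\tau$, with $C_0$ depending only on degrees and dimensions. A finite cover of $K$ yields $\tau\max_K\rho\to0$, that is, $\gamma_K<1$. $\blacksquare$

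\head{Proof of Proposition 3.}

Choose an integer $m$ with $2m-1>\gamma$, and then integers $a>m$ and $n$ with $a/n=(2m-1-\gamma)/(4m)$. Note that $n>2a$. With $r^2=x^2+y^2$, put
\[
A=r^{2m}+z^{2a},\quad B=r^{2m}+z^{2n},\quad h=xA,\quad k=yB,\quad g=(h,\;k+h^2)'.
\]

(a), (b) Both $A$ and $B$ are positive away from the origin, so $\N$ is the $z$-axis. The systems $g$ and $(h,k)'$ have the same $\omega$, and
\[
\frac{\partial(h,k)}{\partial(x,y)}=\operatorname{diag}(A,B)+2mr^{2m-2}(x,y)'(x,y).
\]
The second matrix is positive semidefinite, so the determinant is at least $AB$. Thus $G$ has full rank away from the origin, and the limit at the other null points is $\chi^2_2$.

At the origin $\bar g=r^{2m}(x,y)'$. Its Jacobian matrix is $[H,0]$ with $H$ non-singular for $r\neq0$, so FRALD holds. Euler's identity gives $\bar g=H(x,y)'/(2m+1)$. The limit (\ref{limit}) is therefore $(Y_1,Y_2)V_0^{-1}(Y_1,Y_2)'/(2m+1)^2$, where $V_0$ is the covariance matrix of $(Y_1,Y_2)$.

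(c) At $(0,0,z)'\in K$ and for $\tau\leq1$, since $a,n>m$,
\[
\|A\|\asymp\tau^{2m}+z^{2a},\qquad\|B\|\asymp\tau^{2m}+z^{2n}.
\]
By (\ref{norms}), $\|h\|\asymp\tau\|\nabla h\|\asymp\tau\|A\|$ and $\|k\|\asymp\tau\|\nabla k\|\asymp\tau\|B\|$. This gives $\|\omega\|\lesssim\|A\|\|B\|$, and the determinant bound gives the reverse inequality. Also
\[
\xi=(h\nabla k-k\nabla h)+h^2\nabla h.
\]
The first term has norm $\lesssim\tau\|A\|\|B\|$ and the second has norm $\asymp\tau^2\|A\|^3$. Since $\rho$ is bounded away from zero, it follows that
\[
\rho\asymp1+\frac{\tau\|A\|^2}{\|B\|}\asymp1+\frac{\tau z^{4a}}{\tau^{2m}+z^{2n}}.
\]
The last fraction lies within a factor two of $\min(\tau^{1-2m}z^{4a},\tau z^{4a-2n})$. The first argument increases in $|z|$ and the second decreases. They are equal at $|z|=\tau^{m/n}$, where their value is $\tau^{1-2m+4am/n}=\tau^{-\gamma}$. $\blacksquare$

\head{Proof of the Corollary.}

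The pointwise statement follows from Proposition 3(b). By Proposition 1, $W_T\asymp_pT^\gamma$ along some sequence in $K$, so the size tends to one for any fixed critical value. The condition on $c_T$ implies $c_T\geq c_T(\alpha',K)\gtrsim T^\gamma$ for some $\alpha'<1$ and all large $T$. At a fixed alternative $G$ has full rank, so $W_T=O_p(T)=o_p(c_T)$ when $\gamma>1$. $\blacksquare$

\head{Proof of Proposition 4.}

(a) Write $\theta=(u,z)$ with $u\in\R^{p-1}$. For a non-zero $P=\sum c_{a,b}z^au^b$ put
\[
\nu_s(P)=\min\{as+|b|:c_{a,b}\neq0\}.
\]
We have
\[
P(\tau u,\tau^s+\tau z)=\sum c_{a,b}\,\tau^{as+|b|}(1+\tau^{1-s}z)^au^b.
\]
For $0<s\leq1$, the terms that attain the minimum have distinct $b$ and cannot cancel. So $\|P\|\asymp\tau^{\nu_s(P)}$ at $(0,\tau^s)$. By Proposition 1(a), $W_T\asymp_pT^{\varphi(s)}$ with
\begin{equation}
\varphi(s)=1+\nu_s(\omega)-\nu_s(\xi).\label{profile}
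\end{equation}
This function is continuous on $[0,1]$ and piecewise affine with integer coefficients. It is non-negative because $\rho$ is bounded away from zero. Finally, $\nu_1(P)$ is the order of $P$ at the origin, and $\nu_0(P)$ is its order at all but finitely many points of the axis. Hence (\ref{orders}) gives $\varphi(0)=\varphi(1)=0$.

(b) Let $\ell_1,\dots,\ell_J$ be the consecutive affine pieces of $\varphi$. For an integer $M$ put
\[
\psi(s)=2M(1+s)+2\sum_{j<J}\min\{\ell_j(s),\ell_{j+1}(s)\},\qquad\tilde\psi=\psi+1-\varphi.
\]
Where the slope of $\varphi$ changes by $\Delta$, that of $\psi$ falls by $2|\Delta|$. So $\psi$ and $\tilde\psi$ are concave, and each is the minimum of its affine pieces $as+b$. Take $M$ so large that $a\geq0$ and $b\geq2$ in all these pieces. The coefficients are integers, and those of $\psi$ are even. Define
\[
B=y^{\psi(1)}+\sum_{\text{pieces of }\psi}z^ay^b,\qquad C=\sum_{\text{pieces of }\tilde\psi}z^ax^b,\qquad g=(x,\;xz,\;C+yB)'.
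\]
Since $\psi$ is non-decreasing, $\nu_s(B)=\psi(s)$; also $\nu_s(C)=\tilde\psi(s)$. We have $B>0$ for $y\neq0$, so $\N$ is the axis.

At $(0,0,\bar z)$ replace $g_2$ by $g_2-\bar zg_1=x(z-\bar z)$. The order of $yB$ is $\psi(0)+1$ if $\bar z\neq0$, because all its coefficients are positive and all powers of $z$ are even. It is $\psi(1)+1$ if $\bar z=0$. As $\varphi(0)=\varphi(1)=0$, the order of $C$ is at least as large in both cases. Since $C$ is free of $y$, the lowest-degree part of $g_3$ involves $y$. The system is thus triangular in $x,z,y$, and FRALD-T holds.

The solution of $Gv=g$ is
\[
v_x=x,\qquad v_z=0,\qquad v_y=\frac{C-x\,\partial C/\partial x+yB}{\partial(yB)/\partial y}.
\]
As $b\geq2$, the polynomial $C-x\,\partial C/\partial x$ has the same monomials as $C$. So $\nu_s$ equals $\min(\tilde\psi,\psi+1)=\tilde\psi$ for the numerator and $\psi$ for the denominator. By (\ref{size}), $v_y\asymp_p\tau^{1-\varphi(s)}$ at $\hat\theta_T$, while $v_x\asymp_p\tau$. Then (\ref{ratio}) gives $W_T\asymp_pT^{\varphi(s)}$. $\blacksquare$

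\head{Proof of the Theorem.}

All the upper bounds follow from Proposition 2(b). For the lower bounds, let $v$ be the solution of $Gv=g$ of least norm, evaluated at $\hat\theta_T$. By (\ref{ratio}) and Proposition 1, $\gamma(g)\geq\beta$ whenever
\begin{equation}
\tau^{1-\beta}/|v|=O_p(1)\quad\text{along some bounded sequence in }\N.\label{criterion}
\end{equation}
In each construction, Assumption 2 follows from FRALD-T at any one point.

\medskip
\noindent\textit{Step 1. A family of determinants.} Fix integers $n\geq k\geq2$. Take variables $w_1,\dots,w_n$, set $w_i=0$ for $i>n$, and define the Toeplitz determinants
\[
M_j(w)=\det\,(w_{j+a-b})_{a,b=1}^k,\qquad j=k,\dots,n.
\]
They are forms of degree $k$, and they have two properties. First,
\begin{equation}
w_k\neq0\quad\Longrightarrow\quad M_j(w)\neq0\ \text{ for some }j.\label{nonzero}
\end{equation}
Indeed, if $j\geq k$ is the last index with $w_j\neq0$, the $j$-th matrix is triangular and $M_j=w_j^k$.

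Second, let the true values be $\bar w_i=t^i$, $i\leq n$, with $t=\tau^{1/(n+1)}$. Since $t^i\leq\tau$ for $i>n$, the $j$-th matrix at the estimate differs by $O_p(\tau)$ from $(t^{j+a-b})_{a,b}$, which is bounded and has rank one. By multilinearity in the columns, each of its minors of size $l$ is $O_p(\tau^{l-1})$. So at the estimate
\begin{equation}
M_j=O_p(\tau^{k-1}),\qquad\nabla M_j=O_p(\tau^{k-2}),\qquad w_k^{k-1}\asymp_p\tau^\eta,\label{small}
\end{equation}
where $\eta=k(k-1)/(n+1)$. We take $n$ so large that $\eta<1$.

\medskip
\noindent\textit{Step 2. The case $D\geq4$.} Let $k=D-1\geq3$, and let $e$ be the even number in $\{k,k+1\}$. With further variables $x,y_k,\dots,y_n$ put
\[
P=\sum_{j=k}^n\bigl(y_jM_j(w)+y_j^e\bigr),\qquad g=\bigl(x,\;\;xw_k,\;\;w_k^{k-1}x^2+P\bigr)'.
\]
The degrees are $1$, $2$ and $k+1=D$, so $\sum(d_i-1)=D$.

At a null point $\bar x=0$ and $P(\bar y,\bar w)=0$. Replace $g_2$ by $x(w_k-\bar w_k)$. By triangularity, FRALD-T holds if the lowest-degree part of $g_3$ involves some $y_j-\bar y_j$. This is clear if some $\partial P/\partial y_j$ is non-zero at the point. Otherwise $M_j(\bar w)=-e\bar y_j^{e-1}$ for all $j$, whence
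\[
0=P(\bar y,\bar w)=(1-e)\sum_j\bar y_j^e.
\]
Thus $\bar y=0$ and all $M_j(\bar w)$ vanish, and (\ref{nonzero}) gives $\bar w_k=0$. The term $w_k^{k-1}x^2$ then has order $k+1$. The polynomial $P$ has order at most $k+1$, and each of its monomials contains some $y_j$. So the lowest-degree part of $g_3$ again involves some $y_j$. Hence FRALD-T holds everywhere.

Now take the null points with $\bar x=0$, $\bar y=0$, $\bar w_i=t^i$. When $x\neq0$, the first two equations of $Gv=g$ give $v_x=x$ and $v_{w_k}=0$. The third equation becomes
\[
v'\nabla P=P-w_k^{k-1}x^2.
\]
By (\ref{small}), $\nabla P=O_p(\tau^{k-1})$, $P=O_p(\tau^k)$ and $w_k^{k-1}x^2\asymp_p\tau^{2+\eta}$. Since $2+\eta<k$, the right side is $\asymp_p\tau^{2+\eta}$. Hence $\tau^{3-k+\eta}/|v|=O_p(1)$. This is (\ref{criterion}) with $\beta=k-2-\eta=D-3-\eta$. Letting $n\to\infty$ gives $\Gamma(D)\geq D-3$.

\medskip
\noindent\textit{Step 3. The case $D=3$.} Take $k=2$, $P=\sum_jy_j^2M_j(w)$ and $g=(x,\;w_2x^2+P)'$, of degrees $1$ and $4$. In the expansion of $g_2$ at a null point, the only term that depends on $x$ alone is $\bar w_2x^2$. If it is non-zero, then by (\ref{nonzero}) the expansion also contains a non-zero term $M_j(\bar w)(y_j-\bar y_j)^2$. In either case the lowest-degree part of $g_2$ involves a variable other than $x$, and FRALD holds.

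Along the null points with $\bar x=0$, $\bar y=0$, $\bar w_i=t^i$, we have $v_x=x$ and
\[
v_{(w,y)}'\nabla_{(w,y)}g_2=P-w_2x^2.
\]
By (\ref{small}) the gradient is $O_p(\tau^2)$, $P=O_p(\tau^3)$ and $w_2x^2\asymp_p\tau^{2+\eta}$. So (\ref{criterion}) holds with $\beta=1-\eta$. Letting $n\to\infty$ gives $\Gamma(3)\geq1$, which completes (a).

\medskip
\noindent\textit{Step 4. Bounded degrees.} Let $n=\lceil\log_dq\rceil$ and $m=q-n-4\geq1$. Take the $q$ variables $x,z,w,u_1,\dots,u_n,y_1,\dots,y_m,t$, write $u_0=z$, and impose the $q$ restrictions
\begin{align*}
&x,\qquad xz,\qquad xw,\qquad u_i-u_{i-1}^d\quad(1\leq i\leq n),\\
&w^{d-1}y_1-z^{d-2}x^2,\qquad w^{d-1}y_j-z^{d-1}y_{j-1}\quad(2\leq j\leq m),\\
&t^2+(w-u_n)^2+y_1^2+\dots+y_m^2.
\end{align*}
The chain $u_i=u_{i-1}^d$ is a familiar way to obtain high orders of contact from low degrees; compare Koll\'ar (1988). The null set is the curve on which $x=t=0$, $y=0$, $u_i=z^{d^i}$ and $w=z^{d^n}$.

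At a null point replace $xz$ and $xw$ by $x(z-\bar z)$ and $x(w-\bar w)$. The restriction for $u_i$ has a linear part that involves $u_i$. If $\bar z\neq0$, then $\bar w\neq0$, and the restriction for $y_j$ has a linear part that involves $y_j$. If $\bar z=0$, the point is the origin, and that restriction is homogeneous. The last restriction is homogeneous about every null point. So the system is triangular in the listed order of the variables, and FRALD-T holds everywhere.

The first three equations of $Gv=g$ give $v_x=x$ and $v_z=v_w=0$. The equations for $y_1,\dots,y_m$ then give
\[
v_{y_1}-y_1=\frac{z^{d-2}x^2}{w^{d-1}},\qquad v_{y_j}-y_j=\Bigl(\frac zw\Bigr)^{d-1}(v_{y_{j-1}}-y_{j-1}).
\]
Hence $v_{y_m}-y_m=x^2z^{l-1}/w^l$, where $l=m(d-1)$. Take the null points with $\bar z=\tau^s$, $s=d^{-n}$, so that $\bar w=\tau$. At the estimate $x\asymp_p\tau$, $w\asymp_p\tau$ and $z\asymp_p\tau^s$. Therefore
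\[
v_{y_m}-y_m\asymp_p\tau^{1-\beta},\qquad\beta=(l-1)(1-s).
\]
As $y_m=O_p(\tau)$, (\ref{criterion}) holds if $\beta>0$; if $\beta=0$, the inequality $\gamma(g)\geq\beta$ is trivial. Finally $s\leq1/q$ and $m\leq q$, so
\[
\beta\geq l-1-\frac lq\geq(m-1)(d-1)-1,
\]
which is the lower bound in (b). $\blacksquare$

\end{document}
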